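# Tight Space Bounds for the Streaming Chi-Square Test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the memory needed to compute Pearson's chi-square statistic on a stream of at most $N$ values when the null distribution, and with it the $K$ equiprobable bins, is revealed only after the stream. Farrow, Li, Zaki and Lall gave an algorithm using $O(K^2\sqrt N\log N)$ words and asked whether this can be improved or matched by a lower bound. We answer both parts of the question. Let the values come from an ordered universe of size $U\ge N^2$, let $2\le K\le\sqrt N/16$, and require additive error $\delta\le K/4$ whenever the statistic is at most $9K$, a range that contains the usual critical values. Deterministic algorithms need $\Theta(\min\{N,K^{3/2}\sqrt N/\delta\})$ words. For $\delta\le\sqrt K$, randomized algorithms need $\Theta(\min\{N,K\sqrt N/\delta\})$ words. For larger $\delta$ the latter bound is tight within a factor $O(\sqrt{\log U})$. In particular, error $\epsilon K$ is achieved by a sketch of $O(\epsilon^{-1}\sqrt{N\log U})$ words that does not depend on $K$ at all. We give corresponding bounds for the two-sample test with balanced bins, where the cost is governed by the shorter stream.

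## CCS CONCEPTS

• **Theory of computation → Sketching and sampling;**

## KEYWORDS

data streams, chi-square test, quantile sketches, precision sampling, lower bounds

## 1 INTRODUCTION

An analyst often decides which hypothesis to test only after the data has gone by. For the chi-square test this changes the memory requirement completely. If the bins are known in advance, one counter per bin is enough. If they come from a distribution named later, the summary must be ready for every placement of the bin boundaries.

Farrow, Li, Zaki and Lall [8] showed that sublinear memory still suffices. They read each bin count from a quantile sketch and substitute it into Pearson's formula. Their one-sample algorithm either rejects outright or returns the statistic within $0.0812$. Their two-sample algorithm has error about $0.048K$, for streams of length at least $10^{14}$ and $10\le K\le1000$. Both use $O(K^2\sqrt N\log N)$ words, which is more than the stream itself once $K$ reaches $N^{1/4}$. They identify the dependence on $K$ as the weakness of their method and leave the optimal space open.

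This paper determines the optimal space, up to a constant factor in most of the parameter range. Our randomized algorithms do not try to make the total of the bin errors small. The first makes these errors cancel. The second measures only a random subset of the bins at high precision, although the bins are unknown when the subset is drawn.

### 1.1 Contributions

Call an estimate $\hat\chi^2$ **$\delta$-accurate** if

$$|\hat\chi^2-\chi^2|\le\delta\kappa,\qquad\text{where }\kappa=\max\{1,\chi^2/(9K)\}.\tag{1}$$

Thus the error is additive up to $9K$ and relative beyond that point.

**Theorem 1.1.** *Let $U\ge N^2$, $2\le K\le\sqrt N/16$ and $0<\delta\le K/4$. Consider the one-sample statistic with $K$ equiprobable bins, on streams of at most $N$ values from a universe of size $U$. The optimal number of $(\log U)$-bit words for a one-pass $\delta$-accurate estimate is:*

*(a) $\Theta(\min\{N,K\sqrt N/\delta\})$ for randomized algorithms, if $\delta\le\sqrt K$;*

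*(b) $\Omega(K\sqrt N/\delta)$ and $O((K\sqrt N/\delta)\sqrt{\log U})$ for randomized algorithms, if $\delta>\sqrt K$;*

*(c) $\Theta(\min\{N,K^{3/2}\sqrt N/\delta\})$ for deterministic algorithms.*

Table 1 lists three cases. The middle row is the natural statistical scale, since the limiting null distribution has standard deviation $\sqrt{2(K-1)}$.

| error $\delta$ | bound of [8] | deterministic | randomized |
|---|---|---|---|
| $c$ | $O(K^2\sqrt N\log N)$ | $\Theta(K^{3/2}\sqrt N)$ | $\Theta(K\sqrt N)$ |
| $c\sqrt K$ | same | $\Theta(K\sqrt N)$ | $\Theta(\sqrt{KN})$ |
| $cK$ | same | $\Theta(\sqrt{KN})$ | $\Omega(\sqrt N)$, $O(\sqrt{N\log U})$ |

Table 1: Words of memory under the assumptions of Theorem 1.1, for fixed $0<c\le1/4$. Every entry is capped at $N$.

We also prove the following.

- With $\delta=\epsilon K$, the sketch behind part (b) has $O(\epsilon^{-1}\sqrt{N\log U})$ words and accepts any $K\le N$ at query time.
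- The lower bounds hold even for deciding whether $\chi^2<\tau-\delta$ or $\chi^2>\tau+\delta$, for any fixed critical value $\tau\in[K/2,8K]$.
- For two streams of lengths $N\ge M$, with balanced bins and $K\le\sqrt M/16$, the term $\sqrt N$ becomes $\sqrt M$. The upper bounds gain at most an additive $O(\log^2N)$, and the lower bounds are capped at $M$.

**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the one-sample and two-sample algorithms. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2 RELATED WORK

The closest work is [8], and we know of no later improvement to its bounds. Mathieu and de Rougemont [15] remark that a second-moment sketch handles the statistic in logarithmic space when the cells are the individual universe elements. This does not cover bins chosen after the stream. Streaming Kolmogorov–Smirnov tests are studied by Lall [12] and, for i.i.d. samples and a known reference distribution, by Lebeda and Tětek [13].

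The analysis in [8] uses the Greenwald–Khanna quantile sketch [9]. Karnin, Lang and Liberty [11] gave an optimal randomized comparison-based sketch, building on the compaction schemes of [1, 14]. Gupta, Singhal and Wu [10] gave a deterministic sketch of $O(1/\epsilon)$ words for a finite universe. Substituting the latter into [8] removes the logarithm and leaves $O(K^2\sqrt N)$. We use it as a black box.

Our unbiased sketch takes its geometric buffer capacities from [11]. It pairs neighboring items and uses a separate coin for each pair. Such pairing is familiar from discrepancy theory [6] and from the structure-aware sampling of Cohen, Cormode and Duffield [7]. What we need from it is a bound on the covariance matrix of all the bin counts. Estimating a square by the product of two independent estimates is standard.

Our second algorithm follows the precision sampling idea of Andoni, Krauthgamer and Onak [3], which descends from the subsampling method of Indyk and Woodruff [4]. Braverman, Krauthgamer and Yang [5] use related ideas for the norm of a subset of coordinates chosen after the stream. In our problem the coordinates themselves are unknown during the stream, so we sample dyadic intervals that later serve as their names.

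The randomized lower bound uses the augmented indexing argument [16], and the deterministic one uses a Gilbert–Varshamov packing. A gap between answering one query and answering all queries also occurs for sketches of quadratic forms [2].

## 3 PROBLEM DEFINITION

Values come from $\{0,\dots,U-1\}$, where $U=2^L\ge N^2$. For example, they may be fixed-precision encodings of real numbers. A word has $L$ bits. The stream is read once, in arbitrary order, and no distributional assumption is made.

A randomized algorithm must succeed with probability at least $2/3$ for every stream and query that are fixed independently of its coins. The median of $O(\log(1/\beta))$ copies fails with probability at most $\beta$.

### 3.1 One-Sample Continuous

The query is a continuous distribution function $F$. Its $K$-quantiles cut the universe into intervals $I_1,\dots,I_K$, called bins. Let $O_i$ be the number of items in $I_i$, and let $E_i=N/K$ for a stream of length $N$. The statistic is

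$$\chi^2=\sum_{i=1}^K\frac{(O_i-E_i)^2}{E_i}.$$

We assume that every bin contains a universe element, since the term of any other bin is known exactly. Conversely, every partition into $K$ nonempty intervals arises from a piecewise linear $F$.

### 3.2 Two-Sample Continuous

Two streams of lengths $N\ge M$ are sketched separately. If their counts in $I_i$ are $S_i$ and $R_i$, the statistic is

$$\chi^2=\sum_{i=1}^K\frac{\big(S_i\sqrt{M/N}-R_i\sqrt{N/M}\big)^2}{S_i+R_i}.$$

The query is a partition into $K$ intervals that is **balanced**, meaning that $S_i+R_i\ge(N+M)/(4K)$ for all $i$. In [8] the bins are approximate quantiles of the longer stream. Section 5.2 shows that such bins are balanced when that stream has no ties.

### 3.3 From Estimates to Decisions

The test rejects when $\chi^2$ exceeds a critical value $\tau$. For the customary significance levels, $\tau\in[K/2,8K]$. The **gap test** must accept when $\chi^2<\tau-\delta$ and reject when $\chi^2>\tau+\delta$.

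For $\delta\le K/4$, comparing a $\delta$-accurate estimate with $\tau$ solves the gap test. This is because $\tau+\delta\le9K$ and the function $x\mapsto x-\delta\max\{1,x/(9K)\}$ is increasing.

## 4 ONE-SAMPLE TEST

We use two sketches with a size parameter $s\ge1$. The first is the following published result, applied with $\epsilon=1/(2s)$.

**Theorem 4.1 ([10, Theorem 1.2]).** *There is a deterministic sketch $\mathsf D(s)$ of $O(s)$ words that, after $N$ insertions, estimates the rank of every universe element within $N/(2s)$. It therefore estimates the count of every interval within $N/s$.*

The second sketch, $\mathsf C(s)$, has buffers $B_0,B_1,\dots$, and an item in $B_\ell$ has weight $2^\ell$. Put $k=4s$. The $t$-th item is placed in $B_0$. Then, for $\ell=0,1,\dots$ in turn, $B_\ell$ is *compacted* if

$$|B_\ell|\ge2+k\sqrt{k2^\ell/t}.$$

A compaction sorts the buffer and pairs the first item with the second, the third with the fourth, and so on. An unpaired last item stays in place. From each pair, an independent fair coin selects one item to move to $B_{\ell+1}$, and the other is discarded. The estimate $\hat O_i$ is the total stored weight in $I_i$.

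**Lemma 4.2.** *The sketch $\mathsf C(s)$ uses $O(s+\log N)$ words. For any fixed partition into intervals, the error vector $Z=\hat O-O$ has mean zero and satisfies*

$$\mathbb E\langle c,Z\rangle^2\le(N/s)^2\|c\|_2^2\qquad\text{for all }c\in\mathbb R^K.$$

*Proof.* Compaction preserves total weight, so $|B_\ell|\le t/2^\ell$ at time $t$. The buffers with $2^\ell>t/k$ therefore hold at most $2k$ items in total. After each update the other buffers are below their thresholds, which sum to $O(k+\log t)$. This proves the space bound.

At most $N/2^\ell$ items ever enter $B_\ell$, and each compaction removes at least $k\sqrt{k2^\ell/N}$ of them. So $B_\ell$ is compacted at most $(N/(k2^\ell))^{3/2}$ times, and never if $2^\ell>N/k$. The schedule of compactions does not depend on the coins.

Let $f$ be the function that equals $c_i$ on $I_i$, and follow the weighted sum of $f$ over the stored items. In a compaction of $B_\ell$, a pair $(x,y)$ changes this sum by $\pm2^\ell(f(x)-f(y))$, with an independent uniform sign. Hence $\langle c,Z\rangle$ is a sum of martingale differences, one for each compaction.

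Only pairs whose items lie in different bins contribute. The items of a bin are consecutive in the sorted buffer, so each bin meets at most two such pairs. Since $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$, the conditional variance of one compaction is at most $4\cdot4^\ell\|c\|_2^2$. Summing over compactions gives

$$\mathbb E\langle c,Z\rangle^2\le4\|c\|_2^2\,(N/k)^{3/2}\sum_{2^\ell\le N/k}2^{\ell/2}\le14(N/k)^2\|c\|_2^2\le(N/s)^2\|c\|_2^2.\qquad\square$$

### 4.1 One-Sample Algorithm

So that the analysis can be reused in Section 5, we write the target as

$$Q=\sum_{i=1}^Kw_id_i^2,\qquad0<w_i\le w.$$

We let $\Delta$ denote the precision of the sketches and put $\theta=w\Delta^2$. In this section

$$d_i=O_i-E_i,\qquad w_i=w=K/N,\qquad\Delta=N/s,$$

so that $Q=\chi^2$ and $\theta=KN/s^2$. Subtracting $E_i$ from an estimate of $O_i$ gives an estimate of $d_i$ with the same error.

> **Algorithm 1** ProductEstimate($s$)
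>
> **Stream:** Insert each item into two independent copies of $\mathsf C(s)$.
>
> **Query:**
> 1. For each bin $i$, obtain estimates $\hat d_i$ and $\hat d_i'$ from the two copies.
> 2. Return $Y=\sum_iw_i\hat d_i\hat d_i'$.

**Theorem 4.3.** *The output of Algorithm 1 satisfies $\mathbb EY=Q$ and $\operatorname{Var}Y\le2\theta Q+K\theta^2$.*

*Proof.* Let $W=\operatorname{diag}(w_i)$, $\hat d=d+Z$ and $\hat d'=d+Z'$. Then

$$Y-Q=\langle Wd,Z\rangle+\langle Wd,Z'\rangle+\langle WZ,Z'\rangle.$$

Since $Z$ and $Z'$ are independent and centered, the three terms are centered and pairwise uncorrelated. Lemma 4.2 bounds the variance of each of the first two by $\Delta^2\|Wd\|_2^2$. For the third, condition on $Z$ and apply the lemma to $Z'$, then apply it to each coordinate of $Z$. This gives the bound $\Delta^2\,\mathbb E\|WZ\|_2^2\le\Delta^4\sum_iw_i^2$. Therefore

$$\operatorname{Var}Y\le2\Delta^2\sum_iw_i^2d_i^2+\Delta^4\sum_iw_i^2,\tag{2}$$

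and the theorem follows from $w_i\le w$. $\square$

Setting some weights to zero shows that (2) also holds when all sums are restricted to a fixed subset of the bins.

For a deterministic algorithm we keep the substitution estimator of [8], but bound its error in the Euclidean norm.

**Theorem 4.4.** *If $\tilde d_i$ are the estimates from $\mathsf D(s)$, then $\tilde Q=\sum_iw_i\tilde d_i^2$ satisfies $|\tilde Q-Q|\le2\sqrt{K\theta Q}+K\theta$.*

*Proof.* The errors $e_i=\tilde d_i-d_i$ satisfy $|e_i|\le\Delta$, so $\sum_iw_ie_i^2\le K\theta$. Expand $\tilde Q-Q=2\sum_iw_id_ie_i+\sum_iw_ie_i^2$ and apply the Cauchy–Schwarz inequality to the first sum. $\square$

### 4.2 Removing the Dependence on the Number of Bins

The term $K\theta^2$ in Theorem 4.3 appears because every bin adds noise, even if its deviation $d_i$ is tiny. We now replace this term by $\theta^2$. A bin will be counted only at a precision fine enough to see its deviation. Bins with smaller deviations are subsampled and examined again at twice the precision.

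To sample bins before they are known, we give them names. The *dyadic intervals* are the nodes of the complete binary tree over the universe. Let $v_i$ be the smallest dyadic interval containing $I_i$.

**Distinct bins have distinct names.** If $v_i$ is a single point, then $I_i=v_i$. Otherwise $I_i$ meets both halves of $v_i$, so it contains the first point of the right half. In either case $v_i$ determines a point of $I_i$.

Fix $J\ge1$ with $4^J\ge K$. Draw independent hash functions $h_1,\dots,h_J$ from the dyadic intervals to $\{0,1,2,3\}$, each uniform and pairwise independent. A dyadic interval $v$ is *alive at level $j$* if $h_1(v)=\dots=h_j(v)=0$. All intervals are alive at level $0$. For $0\le j\le J$ set

$$\Lambda=\sqrt{L+1},\qquad\mu_j=\min\Big\{\frac{2^j}{\Lambda},\frac{\Lambda}{2^j}\Big\},\qquad s_j=\big\lceil70\,s\Lambda\sqrt{\mu_j}\big\rceil,\qquad\Delta_j=2^{-j}\Delta.$$

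Summing two geometric series gives

$$\sum_j\sqrt{\mu_j}\le\frac2{1-2^{-1/2}}<7.\tag{3}$$

> **Algorithm 2** MultilevelEstimate($s,J$)
>
> **Stream:** Level $j$ keeps one $\mathsf D(s_j)$ and two copies of $\mathsf C(s_j)$, all with independent coins. Insert $x$ at level $j$ if some dyadic interval containing $x$ is alive at level $j$.
>
> **Query:** Set $Y=0$ and $A_0=\{1,\dots,K\}$. For $j=0,\dots,J$:
> 1. For $i\in A_j$, obtain $\tilde d_i$ from the deterministic sketch of level $j$, and $\hat d_i,\hat d_i'$ from its two randomized sketches.
> 2. If $j<J$, let $H_j=\{i\in A_j:|\tilde d_i|>2\Delta_j\}$. Let $H_J=A_J$.
> 3. Add $4^j\sum_{i\in H_j}w_i\hat d_i\hat d_i'$ to $Y$.
> 4. If $j<J$, let $A_{j+1}=\{i\in A_j\setminus H_j:h_{j+1}(v_i)=0\}$.
>
> Return $Y$.

**Theorem 4.5.** *Algorithm 2 uses $O(s\sqrt{\log U}+J\log N)$ words. For any fixed query with $K\le4^J$, with probability at least $0.8$,*

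$$|Y-Q|\le20\sqrt{\theta Q}+4\theta.$$

*Proof.* Each hash function takes $O(1)$ words, and $\sum_js_j\le490s\Lambda+J+1$ by (3). Theorem 4.1 and Lemma 4.2 then give the space bound.

If $i\in A_j$, then $v_i$ is alive at level $j$, so level $j$ received every item of $I_i$. Its sketches therefore estimate the full count of that bin. It also follows that $\Pr[i\in A_j]\le4^{-j}$.

*Step 1: the levels have the intended precision.* Let $n_j$ be the number of items inserted at level $j$. Each item lies in $\Lambda^2$ dyadic intervals, so

$$\mathbb En_j\le N\min\{1,\Lambda^24^{-j}\}=2^{-j}N\Lambda\mu_j.$$

Call level $j$ *overfull* if $n_j/s_j>2^{-j}N/s$. By Markov's inequality this has probability at most $s\Lambda\mu_j/s_j\le\sqrt{\mu_j}/70$. By (3), some level is overfull with probability at most $0.1$.

We analyze a modified run in which the sketches of an overfull level return exact counts. It agrees with the real run with probability at least $0.9$, and it has the following properties.

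- The sets $A_j$ and $H_j$ are determined by $h_1,\dots,h_j$.
- At level $j$, we always have $|\tilde d_i-d_i|\le\Delta_j$ for $i\in A_j$.
- Given all the hash functions, the errors of the randomized sketches are independent and centered. At level $j$ they obey Lemma 4.2 with $\Delta_j$ in place of $N/s$.

In particular, for $j<J$,

$$|d_i|>\Delta_j\ \text{ for }i\in H_j,\qquad\quad|d_i|\le3\Delta_j\ \text{ for }i\in A_j\setminus H_j.\tag{4}$$

*Step 2: the error from sampling bins.* Put $a_i=w_id_i^2$ and

$$X_j=\sum_{l<j}4^l\sum_{i\in H_l}a_i+4^j\sum_{i\in A_j}a_i.$$

Then $X_0=Q$ and $X_J=\mathbb E[Y\mid h_1,\dots,h_J]$. If $\xi_i$ is the indicator of $h_{j+1}(v_i)=0$, then

$$X_{j+1}-X_j=4^j\sum_{i\in A_j\setminus H_j}a_i(4\xi_i-1).$$

The names $v_i$ are distinct. So, given $h_1,\dots,h_j$, the variables $4\xi_i-1$ are pairwise independent with mean $0$ and variance $3$. Thus $(X_j)$ is a martingale and $\mathbb EY=\mathbb EX_J=Q$.

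By (4), a bin with $d_i\ne0$ can belong to $A_j\setminus H_j$ only if $4^j\le9\Delta^2/d_i^2$. The sum of $4^j$ over such $j$ is at most $12\Delta^2/d_i^2$. Using $\Pr[i\in A_j]\le4^{-j}$, we obtain

$$\operatorname{Var}X_J=3\sum_ia_i^2\sum_{j<J}16^j\Pr[i\in A_j\setminus H_j]\le36\Delta^2\sum_iw_i^2d_i^2\le36\theta Q.$$

*Step 3: the error from the sketches.* Condition on the hash functions and apply (2) to each set $H_j$:

$$\operatorname{Var}(Y\mid h_1,\dots,h_J)\le\sum_{j=0}^J16^j\sum_{i\in H_j}w_i^2\big(2\Delta_j^2d_i^2+\Delta_j^4\big).$$

For $j<J$ and $i\in H_j$, (4) gives $\Delta_j^4\le\Delta_j^2d_i^2$. Since $16^j\Delta_j^2=4^j\Delta^2$ and $16^J\Delta_J^4=\Delta^4$, the right side is at most $3\theta X_J+\theta^2|A_J|$. Its expectation is at most $3\theta Q+\theta^2$, because $\mathbb E|A_J|\le K4^{-J}\le1$.

By the law of total variance, the modified run has $\operatorname{Var}Y\le39\theta Q+\theta^2$. By Chebyshev's inequality, with probability at least $0.9$ its error is at most

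$$\sqrt{390\theta Q+10\theta^2}\le20\sqrt{\theta Q}+4\theta.$$

Returning to the real run costs at most another $0.1$. $\square$

### 4.3 Computational Analysis

*Proof of the upper bounds in Theorem 1.1.* Storing the stream takes $N$ words, which accounts for the minima. For fixed $s$, the quantity $\theta=KN/s^2$ is smaller on shorter streams, so an upper bound on the length suffices to choose $s$. Recall from (1) that $\kappa\ge1$ and $Q\le9K\kappa$.

(a) Use Algorithm 1 with $s=10K\sqrt N/\delta$, so that $\theta\le\delta^2/(100K)$. As $\delta^2\le K$,

$$\operatorname{Var}Y\le0.18\,\delta^2\kappa+\frac{\delta^4}{10^4K}\le0.19\,(\delta\kappa)^2.$$

By Chebyshev's inequality, (1) fails with probability at most $0.19$.

(b) Use Algorithm 2 with $s=64K\sqrt N/\delta$ and $J=\lceil\log_4N\rceil$. With probability at least $0.8$ the error is at most $\frac{60}{64}\delta\kappa+\frac{\delta^2}{1024K}\le\delta\kappa$.

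(c) Use Theorem 4.4 with $s=7K^{3/2}\sqrt N/\delta$. The error is at most $\frac67\delta\kappa+\frac{\delta^2}{49K}\le\delta\kappa$.

In each case $s\ge\sqrt N$, which absorbs the additive logarithmic terms in the space bounds. $\square$

The additive guarantee of [8] applies whenever its algorithm does not reject early. This can include values of $\chi^2$ between $9K$ and about $4K^2$, where (1) asks only for relative error. The difference does not affect the outcome of the test. If additive error $0.0812$ is wanted for all $\chi^2\le5K^2$, Theorem 4.3 provides it with probability $2/3$ in $O(K^{3/2}\sqrt N)$ words.

Algorithm 1 takes $O(\log N)$ amortized time per insertion. Once the stored items are sorted, a query takes $O(K\log N)$ time. Algorithm 2 makes $O(J\log U)$ hash evaluations and $O(J)$ sketch insertions per item, and $O(KJ)$ rank queries per test.

### 4.4 Accessible Streaming

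A goal of [8] is that the user should have little to configure. As in that paper, the distribution and the significance level are chosen after the stream.

Algorithm 2 also removes the need for a separate bound on $K$. With $s=64\sqrt N/\epsilon$, where $\epsilon\le1/4$, the calculation in (b) gives an $\epsilon K$-accurate estimate for any fixed query with $K\le N$. The space is $O(\epsilon^{-1}\sqrt{N\log U})$ words.

Algorithm 1 only compares items, so it can be run directly on real numbers.

## 5 TWO-SAMPLE TEST

In the two-sample statistic the denominators are also unknown. We estimate them deterministically and then treat them as fixed weights.

### 5.1 Two-Sample Algorithm

> **Algorithm 3** TwoSampleEstimate($s,K,\delta$)
>
> **Stream:** For each stream keep $\mathsf D(t)$ with $t=144K^2/\delta$. Also keep, for each stream, the sketches of one of the three estimators of Section 4 with parameter $s$. For Algorithm 2, both streams use the same hash functions. All other coins are independent.
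>
> **Query:**
> 1. From the two copies of $\mathsf D(t)$, compute an estimate $\hat T_i$ of $T_i=S_i+R_i$. Set $w_i=1/\hat T_i$.
> 2. Run the query procedure of the chosen estimator with these weights. To estimate $d_i=S_i\sqrt{M/N}-R_i\sqrt{N/M}$, substitute the counts from the corresponding sketches of the two streams.

**Theorem 5.1.** *Let $N\ge M$, $2\le K\le\sqrt M/16$ and $0<\delta\le K/4$. For balanced bins, Algorithm 3 gives a $\delta$-accurate estimate of the two-sample statistic using:*

*(a) $O(K\sqrt M/\delta+\log N)$ words with randomization, if $\delta\le\sqrt K$;*

*(b) $O((K\sqrt M/\delta)\sqrt{\log U}+\log^2N)$ words with randomization;*

*(c) $O(K^{3/2}\sqrt M/\delta)$ words deterministically.*

*Proof.* Since the bins are balanced,

$$|\hat T_i-T_i|\le(N+M)/t\le\rho T_i,\qquad\text{where }\rho=4K/t=\delta/(36K)<1/2.$$

Thus we may take $w=8K/N$, and $Q=\sum_iw_id_i^2$ satisfies

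$$|Q-\chi^2|\le2\rho\chi^2\le\delta\kappa/2,\qquad Q\le2\chi^2\le18K\kappa.$$

The weights depend on no coins. It remains to estimate $Q$ within $\delta\kappa/2$.

Put $\Delta=2\sqrt{NM}/s$. The deterministic estimate of $d_i$ has error at most

$$\sqrt{M/N}\cdot\frac Ns+\sqrt{N/M}\cdot\frac Ms=\Delta.$$

The randomized estimates have a centered error vector $Z$. By Lemma 4.2 and independence, it satisfies $\mathbb E\langle c,Z\rangle^2\le(2NM/s^2)\|c\|_2^2\le\Delta^2\|c\|_2^2$. In Algorithm 2, the shared hash functions ensure that level $j$ of both streams received all items of every bin in $A_j$. So the same two bounds hold there with $2^{-j}\Delta$, unless the level is overfull for one of the streams.

The error analyses in Section 4 use nothing else about the estimates. Hence Theorems 4.3–4.5 hold with

$$\theta=w\Delta^2=32KM/s^2.$$

The only change is that an overfull level now occurs with probability at most $0.2$, so Theorem 4.5 succeeds with probability at least $0.7$.

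Let $C$ be a large constant. For (a) and (b), take $s=CK\sqrt M/\delta$, so that $\theta=32\delta^2/(C^2K)$. Then the standard deviation in Theorem 4.3 (when $\delta\le\sqrt K$) and the error in Theorem 4.5 are both $O(\delta\kappa/C)$. For (c), take $s=CK^{3/2}\sqrt M/\delta$, which makes the error in Theorem 4.4 $O(\delta\kappa/C)$. A sufficiently large $C$ gives error at most $\delta\kappa/2$ with the required probability.

Finally, the copies of $\mathsf D(t)$ use $O(K^2/\delta)=O(K\sqrt M/\delta)$ words. $\square$

### 5.2 Computational Analysis and Choice of Bins

At the error $0.048K$ considered in [8], part (b) uses $O(\sqrt{M\log U}+\log^2N)$ words in place of $O(K^2\sqrt N\log N)$. It requires the two sites to share a seed of $O(\log N)$ words. Parts (a) and (c) require no shared randomness.

If the longer stream has no ties, the algorithm can choose the bins itself. For $1\le i<K$, let $b_i$ be the least value whose rank, as estimated by that stream's $\mathsf D(t)$, is at least $iN/K$. The true rank of $b_i$ lies between $iN/K-N/(2t)$ and $iN/K+N/(2t)+1$. Cutting after each $b_i$ therefore gives

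$$S_i\ge N/K-N/t-1\ge N/(2K)\ge(N+M)/(4K).$$

These bins are balanced and depend on no coins, so Theorem 5.1 applies to them.

## 6 LOWER BOUNDS

The following theorem completes the proof of Theorem 1.1. It places no restriction on how the algorithm uses its memory.

**Theorem 6.1.** *Let $U\ge N^2$, $2\le K\le\sqrt N/16$, $0<\delta\le K/4$ and $\tau\in[K/2,8K]$. On streams of length at most $N$, the one-sample gap test requires*

- *$\Omega(\min\{N,K\sqrt N/\delta\}\log U)$ bits for randomized algorithms, and*
- *$\Omega(\min\{N,K^{3/2}\sqrt N/\delta\}\log U)$ bits for deterministic algorithms.*

*Proof.* A prefix of the stream will encode a long string. The suffix and the bins will then place the statistic so close to $\tau$ that a small part of the string decides the test.

Let $E=\lfloor N/K\rfloor\ge256K$ and $P=\lfloor K/2\rfloor\ge K/3$. All our streams have length $KE$, which lies in $[N/2,N]$. The bins form $P$ adjacent pairs, with one extra bin if $K$ is odd. A parameter $g\in\{1,\dots,P\}$, chosen later, is the number of pairs whose counts differ from $(E,E)$.

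*Step 1: a small shift crosses the gap.* A pair with counts $E+a$ and $E-a$, in either order, contributes $\psi(a)=2a^2/E$ to the statistic. We use only these properties:

$$\psi\text{ is continuous on }[0,E],\quad\psi(0)=0,\quad\psi(a)/a^2\text{ is nondecreasing and at least }1/E.\tag{5}$$

They imply that $g\psi(a_0)=\tau$ for some $0<a_0\le\sqrt{E\tau/g}\le E/\sqrt{32}$. Define

$$a^-=\lfloor a_0(1-\delta/\tau)\rfloor,\qquad a^+=\lceil a_0(1+\delta/\tau)\rceil,\qquad b=a^+-a^-.$$

Since $\delta/\tau\le1/2$ and $E\ge512$, we have $1\le b\le a^+\le E/3$. By (5),

$$g\psi(a^-)\le\tau(1-\delta/\tau)^2<\tau-\delta,\qquad g\psi(a^+)\ge\tau(1+\delta/\tau)^2>\tau+\delta.\tag{6}$$

Also, since $\tau\ge K/2$,

$$b\le2+\frac{2a_0\delta}\tau\le2+\frac{3\delta\sqrt N}{K\sqrt g}.$$

*Step 2: the encoding.* Let $r=\lfloor E/(2b)\rfloor\ge E/(4b)$ and $m=Pr$. Then $m\le N/4$ and

$$m\ge\frac N{24b}=\Omega\big(\min\{N,K\sqrt{gN}/\delta\}\big).\tag{7}$$

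Let $q$ be the largest power of two not exceeding $U/N$. Then $q\ge\sqrt U/2\ge512$.

Lay out $P$ consecutive *groups* at the start of the universe. Each consists of $r$ consecutive *slots* of $q$ elements, followed by one spare element. They occupy $mq+P<U$ elements. The rest of the universe forms the extra bin if $K$ is odd, and joins the last bin if $K$ is even.

A string $x\in\{0,\dots,q-1\}^m$ is encoded by a prefix that contains, for each $j$, exactly $b$ copies of the element at offset $x_j$ in slot $j$. Each group receives $rb\le E/2$ items.

Every group will be cut into two bins. To make a group *neutral*, cut just before its spare element, and append $E-rb$ items to the left bin and $E$ items to the right bin. Both counts are then $E$, whatever $x$ is. The extra bin, if there is one, receives $E$ items.

*Step 3: randomized algorithms.* Take $g=1$. Fix a slot $j$ and an offset $u\in\{1,\dots,q-1\}$, and suppose that $l$ slots precede $j$ in its group. Cut this group just before offset $u$ of slot $j$. Append $E+a^--bl$ items to its left bin and $E-a^--b(r-l)$ items to its right bin. Both numbers are nonnegative. Make all other groups neutral.

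The suffix and the bins depend only on $j$ and $u$. The counts of the chosen pair are $(E+a^-,E-a^-)$ if $x_j\ge u$, and $(E+a^+,E-a^+)$ if $x_j<u$. By (6), the gap test determines whether $x_j<u$ with probability at least $2/3$.

Now let $x$ be uniform. View it as $m\log_2q$ bits, with each $x_j$ written from its most significant bit. Given the earlier bits, any bit of $x_j$ is determined by one such comparison: take $u$ to be the known leading bits of $x_j$, followed by a one and then zeros.

Let $\Sigma$ be the memory state after the prefix and let $\mathcal R$ denote the algorithm's coins. Each bit of $x$ can be predicted with probability at least $2/3$ from $\Sigma$, $\mathcal R$ and the earlier bits. By Fano's inequality, its entropy given these is below $0.92$. The chain rule yields

$$H(\Sigma)\ge I(x;\Sigma\mid\mathcal R)\ge0.08\,m\log_2q.$$

Together with (7), this proves the first bound.

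*Step 4: deterministic algorithms.* Take $g=\lceil P/2\rceil\ge K/6$. At most $2^mq^{m/2}$ strings are at Hamming distance less than $m/2$ from a given string. Greedy selection therefore gives at least $(q/4)^{m/2}$ strings with pairwise distance at least $m/2$. We claim that their prefixes lead to distinct memory states.

Suppose that two of them, $x$ and $x'$, lead to the same state. They differ in at least $m/2$ slots, and hence in at least $g$ groups. Choose $g$ such groups and make the others neutral.

In each chosen group, take a slot $j$ with $x_j\ne x_j'$ and cut just before offset $\max\{x_j,x_j'\}$. Replacing $x$ by $x'$ changes the count of the left bin by $\sigma b$, for a sign $\sigma$ that depends on the group. Append items so that the counts under $x$ are $(E+\sigma a^-,E-\sigma a^-)$. This is possible because each bin holds at most $E/2\le E-a^-$ prefix items. With the same suffix, the counts under $x'$ are $(E+\sigma a^+,E-\sigma a^+)$.

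The two statistics are $g\psi(a^-)$ and $g\psi(a^+)$. By (6) they require different answers, but the algorithm has the same state, suffix and query in both cases. This proves the claim. The memory is therefore $\Omega(m\log(q/4))$ bits, and (7) gives the second bound. $\square$

Ties are not essential to this proof. If $U\ge2N^3$, reserve $\lceil\log_2N\rceil$ low-order bits of each value for its position in the stream, and carry out the construction in the remaining bits. The same bounds then hold for streams of distinct values.

**Corollary 6.2.** *Let $N\ge M$, $U\ge N^2$ and $2\le K\le\sqrt M/16$, with $\delta$ and $\tau$ as in Theorem 6.1. Consider the two-sample gap test on streams of lengths at most $N$ and $M$, with balanced bins supplied by the query. It requires $\Omega(\min\{M,K\sqrt M/\delta\})$ words with randomization and $\Omega(\min\{M,K^{3/2}\sqrt M/\delta\})$ words without.*

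*Proof.* Apply the construction to the second stream, with $E=\lfloor M/K\rfloor$ and the same $q$. Once the bins are chosen, let the first stream have exactly $E'=\lfloor N/K\rfloor\ge E$ items in every bin. The bins are then balanced. A pair whose second-stream counts are $E\pm a$ contributes

$$\psi(a)=\frac{E'}E\cdot\frac{2(E+E')\,a^2}{(E+E')^2-a^2}.$$

This function satisfies (5). The first stream depends only on the bins, so Steps 1–4 apply with $M$ in place of $N$. $\square$

## 7 CONCLUSIONS

For $K\le\sqrt N/16$, $U\ge N^2$ and $\delta\le K/4$, we have determined the deterministic space complexity of the one-sample chi-square test up to a constant factor. We have done the same for randomized algorithms when $\delta\le\sqrt K$. In that range, randomization saves a factor of order $\sqrt K$ until the cost of storing the stream is reached. For error proportional to $K$, the number of bins drops out of the randomized space bound.

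Two questions remain. For $\delta>\sqrt K$ our randomized bounds differ by a factor $O(\sqrt{\log U})$, and we do not know whether this factor is necessary. Algorithm 2 also relies on a finite universe to name the bins, and we do not know whether a comparison-based sketch can have a similar guarantee. Our results are theoretical: we have not optimized the constants or evaluated the algorithms experimentally.
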